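# Bounded Directed Gains Make Noisy Second-Order Consensus Coherent on Networks with Fast Ball Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sublinear second-order coherence observed in many networks has been attributed to the joint effect of hubs, short distances and cycles. We ask what a topology permits when its couplings can be designed. Each agent applies static nonnegative gains of total at most 2, the same for relative positions and relative velocities. The two ends of an edge may use different gains, and there is a common delay of at most 1/10. For every connected graph, we bound the optimal coherence from above and below by two sums that involve only the sizes of balls. The optimum stays bounded whenever balls grow at least like a fixed large power of the radius. This includes pseudofractal scale-free webs and complete binary trees, where all symmetric gains within the same budget give coherence at least linear in the number of vertices $N$. On Sierpiński gaskets, every admissible choice gives coherence at least of order $N^{\log_3 16-1}$. On tori, no admissible choice improves the classical scaling laws.

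## I. Introduction

Second-order consensus is a basic model of formation control and clock synchronization. Under noise the agents never agree exactly, and performance is measured by the coherence $H_{\rm SO}$, the mean steady-state variance of their positions about the average [2]. Smaller values are better. A central design question is which networks can keep $H_{\rm SO}$ bounded as they grow.

Xu et al. [1] studied unit symmetric couplings. They found that $H_{\rm SO}$ has order $N^{\log_3 4-1}$ on pseudofractal scale-free webs (PSFWs) and $N^{\log_3 25-1}$ on Sierpiński gaskets. They attributed the sublinear behavior to scale-free, small-world and loopy structure acting together, and left directed, weighted and delayed networks open.

With unit couplings, a hub applies a total gain equal to its degree, and large gains reduce the tolerable delay [5]. If each agent has a fixed gain budget instead, two obstacles appear. Symmetric gains turn hubs into bottlenecks. Purely one-way gains amplify disturbances at every hop [6].

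In this paper we overcome both obstacles. Let $H^*(G)$ be the infimum of $H_{\rm SO}$ over nonnegative, possibly asymmetric gains on $G$ with total at most 2 per agent. For the ball $B(x,r)$ of radius $r$ about $x$, put
$$
\beta(r)=\frac1N\sum_{x:\,|B(x,r)|\le N/2}\frac1{|B(x,r)|},\qquad 
\Phi_d(G)=\sum_{r\ge0}(r+1)^{d-1}\beta(r).
$$
We prove that there are absolute constants $c,C,d_0$ such that, for every connected graph and every delay $\tau\in[0,1/10]$,
$$
c\,\Phi_4(G)\ \le\ H^*(G)\ \le\ C\,\Phi_{d_0}(G). \tag{1}
$$
The contributions are as follows.

First, we prove the lower bound (Theorem III.3). For this protocol, it extends the lattice limitations of [2] to all graphs and to heterogeneous, asymmetric gains.

Then we prove the upper bound (Theorem IV.7), which is the main result. The gains use only a spanning tree and need neither controller memory nor absolute measurements. Logarithmic diameter gives polylogarithmic coherence, and exponential ball growth gives bounded coherence.

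Finally, we apply (1) to the networks of [1]. We also show that $d_0$ cannot be smaller than 9, so the two exponents in (1) cannot be made equal. Our value of $d_0$ is very large and is not optimized.

## II. Preliminaries

### A. Graphs, Gains and Laplacian Matrices

Throughout, $G=(V,E)$ is connected and $N=|V|\ge2$. Note that $\beta$ is nonincreasing and $\beta(0)=1$.

Gains $g_{xy}\ge0$ are *admissible* if they vanish off the edges and $\sum_y g_{xy}\le2$ for every $x$. Their Laplacian is
$$(Lf)_x=\sum_y g_{xy}(f_x-f_y).$$
Its largest absolute row sum satisfies $\|L\|_\infty\le4$. We write $Q=I-\mathbf 1\mathbf 1^T/N$, and $\|\cdot\|$ is the Euclidean norm. Constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ are absolute, except that in examples they may depend on the family.

### B. Noisy Second-Order Consensus Dynamics

Fix $0\le\tau\le1/10$. With $\mathbf w$ standard white noise, the positions obey
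$$
\ddot{\mathbf x}(t)=-L\mathbf x(t-\tau)-L\dot{\mathbf x}(t-\tau)+\mathbf w(t).
$$
Call $\lambda$ *stable* if all roots of $s^2+\lambda(1+s)e^{-s\tau}$ have negative real part. The network is stable if all eigenvalues of $L$, apart from one zero, are stable. Put
$$
z(s)=\frac{s^2e^{s\tau}}{1+s},\qquad z=z(i\omega),\qquad R(\omega)=(z+L)^{-1},\qquad d\mu=\frac{d\omega}{\pi(1+\omega^2)}.
$$
By Parseval's identity, the coherence of a stable network is
$$
H_{\rm SO}=\lim_{t\to\infty}\frac1N\,\mathbb E\|Q\mathbf x(t)\|^2=\frac1N\int_0^\infty\|QR(\omega)\|_F^2\,d\mu. \tag{2}
$$
For an unstable network we set $H_{\rm SO}=\infty$.

**Lemma II.1.** *Let $\omega\ge0$ and $0\le\lambda\le4$.*

*(a) We have $|z|\le\omega^2$ and $|{\rm Im}\,z|\le C\omega^3$. For $\omega\le1$, $|z|\asymp\omega^2$ and ${\rm Im}\,z\asymp\omega^3$.*

*(b) We have $|z+\lambda|\ge c\min\{1,\max(\omega,\sqrt\lambda)\}\max(|z|,\lambda)$.*

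*(c) If $\lambda>0$, then $\lambda$ is stable and $\int|z+\lambda|^{-2}d\mu\asymp\lambda^{-2}$.*

*Proof.* Write $z=-|z|e^{-i\psi}$, where $|z|=\omega^2/\sqrt{1+\omega^2}$ and $\psi=\arctan\omega-\omega\tau$. Always $|\psi|\le\omega$, and $\omega/8\le\psi<\pi/2$ when $\omega\le6$. This gives (a).

For $\omega\le6$ we have $|z+\lambda|\ge\max(|z|,\lambda)\sin\psi$. For $\omega\ge6$ we have $|z|\ge5$, and for $\omega\le\sqrt\lambda/2$ we have $|z|\le\lambda/4$. These facts give (b).

Stability is clear at $\tau=0$, and by (b) no root crosses the imaginary axis as $\tau$ increases to $1/10$. Finally, $|z+\lambda|\asymp\big||z|-\lambda\big|+\omega^3$ for $\omega\le1$, and $|z+\lambda|\ge c$ for $\omega\ge1$. Integration gives (c). ∎

### C. Related Work

Bamieh et al. [2] proved coherence limits on tori for spatially invariant, reflection-symmetric feedback. They allow different position and velocity gains, which we do not. Unit couplings on fractal and scale-free networks are treated in [1], [3], [4].

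Lin, Fardad and Jovanović [7] showed that asymmetric gains improve the scaling on paths when agents know their absolute velocities. Oral, Mallada and Gayme [8] gave formulas for general digraphs in terms of the Jordan form. Tegling, Bamieh and Sandberg [9] showed that directed coupling can destabilize large networks.

Directed trees are known to optimize eigenvalue criteria for synchronization [10]. Similarly, changing the stationary distribution can remove bottlenecks to Markov chain mixing [11]. Eigenvalues alone, however, do not control (2) when $L$ is not normal.

We use two classical ideas. A population of oscillators with spread frequencies acts as a damper, as in heat-bath models [12] and multiple tuned mass dampers [13]. Wave equations produce local functions of a Laplacian [14], [15].

## III. Network Coherence under Arbitrary Gains

In this section we prove the lower bound in (1). Let $K(t)=(1+t-\tau)\mathbf 1_{t\ge\tau}$, whose Laplace transform is $1/z(s)$, and put
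$$\rho(t)=\sum_{n\ge0}(-L)^nK^{*(n+1)}(t).$$
Then $\rho\mathbf 1=K\mathbf 1$, and $\rho$ has Laplace transform $(z(s)+L)^{-1}$. In a stable network, $Q\rho$ decays exponentially and has Fourier transform $QR$.

**Lemma III.1.** *For every vertex $x$ and integer $r\ge1$,*
$$\int_0^{r/20}\sum_{y\notin B(x,r)}|\rho_{xy}(t)|\,dt\le e^{-r/5}.$$

*Proof.* Only terms with $n>r$ contribute. Since $K\ge0$ and $z(9)\ge8$, we have $\int_0^TK^{*(n+1)}\le e^{9T}8^{-n-1}$. The integral is therefore at most $e^{9r/20}2^{-r}\le e^{-r/5}$. ∎

**Lemma III.2.** *Suppose that each row $x$ of a real matrix $P$ has sum at least $5/6$ on $B(x,r)$, and absolute sum at most $1/6$ outside it. Then there is a matrix $\Gamma$ of spectral norm at most 3 with ${\rm tr}(\Gamma^TQP)\ge N\beta(2r)/2$.*

*Proof.* Let $\gamma_x=1/|B(x,2r)|$ if $|B(x,2r)|\le N/2$, and $\gamma_x=0$ otherwise. Put $\gamma'_y=\sum_{x\in B(y,r)}\gamma_x$. If $x\in B(y,r)$, then $B(y,r)\subset B(x,2r)$. Hence $\gamma'_y\le\min\{1,N\beta(2r)\}$, and $\gamma_y'>0$ implies $|B(y,r)|\le N/2$.

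Set $\Gamma_{xy}=\gamma_x$ for $x\in B(y,r)$, and $\Gamma_{xy}=-\gamma'_y/(N-|B(y,r)|)$ otherwise. The absolute row and column sums are at most 3, which bounds the norm. The columns sum to zero, so $\Gamma^TQ=\Gamma^T$. The negative entries have modulus at most $2\beta(2r)$. Thus
$${\rm tr}(\Gamma^TP)\ge\tfrac56N\beta(2r)-\tfrac N6\cdot2\beta(2r)=\tfrac12N\beta(2r).\qquad∎$$

**Theorem III.3.** *All admissible gains on $G$ satisfy $H_{\rm SO}\ge c\,\Phi_4(G)$.*

*Proof.* We may assume stability. Fix a smooth odd function $\varphi$ supported in $[-1/20,1/20]$ with $\int_0^\infty t\varphi(t)\,dt=1$, and let
$$P=r^{-2}\int_0^\infty\varphi(t/r)\rho(t)\,dt.$$
The row sums of $P$ tend to 1 as $r\to\infty$. By Lemma III.1, Lemma III.2 applies for all $r$ above an absolute constant $r_0$.

Because $\hat\varphi$ is odd, Parseval's identity gives
$$QP=\frac1{2\pi r}\int_0^\infty\hat\varphi(-r\omega)\,[QR(\omega)-QR(-\omega)]\,d\omega.$$
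Since $QR=QRQ$, the resolvent identity shows that the bracket equals $-2i\,{\rm Im}\,z\cdot QR(\omega)\,QR(-\omega)$. Pairing with $\Gamma$ and using $|{\rm Im}\,z|\le C\omega^3$ gives
$$Nr^4\beta(2r)\le C\int_0^\infty(r\omega)^3|\hat\varphi(r\omega)|\,\|QR(\omega)\|_F^2\,d\omega.$$
Now $\sum_{j\ge0}(2^j\omega)^3|\hat\varphi(2^j\omega)|\le C/(1+\omega^2)$. Summing over $r=2^j\ge r_0$ therefore yields $\sum_{2^j\ge r_0}2^{4j}\beta(2^{j+1})\le CH_{\rm SO}$.

Since $\beta$ is monotone, it remains only to show $H_{\rm SO}\ge c$. The matrix $QR$ has $N-1$ eigenvalues $1/(z+\lambda)$ with $|\lambda|\le4$. Hence $\|QR\|_F^2\ge(N-1)/25$ for $\omega\le1$, which suffices. ∎

## IV. Network Coherence under Designed Gains

We construct gains on a rooted spanning tree. Some agents receive very small gains and behave as slow oscillators. Averaging many of them, with suitably spread frequencies, imitates a damper attached to the ground. This produces a filter that removes most incoming noise and barely amplifies any frequency. We place such filters at all scales, arranged so that the noisy oscillators contribute little to the average.

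### A. Modules and Recursive Relations

Let $x^-$ be the parent of $x$, let $\mathcal T_x$ be the subtree at $x$, and let $h_x$ be the height of $\mathcal T_x$. Write $a_x=g_{xx^-}$ and $b_x=g_{x^-x}$. We always take $0<a_x\le1$, except that $a_x=0$ at the root. We also keep $\sum_c b_c\le1$ over the children of each vertex. The gains are then admissible.

Cutting the edges with $b_x=0$ splits the tree into *modules*. In a module with top vertex $v$, define masses by $\pi_v=1$ and $\pi_x=\pi_{x^-}b_x/a_x$. The corresponding block of $L$ is self-adjoint in $\ell^2(\pi)$, with quadratic form
$$\mathcal E(f)=\sum_x\pi_xa_x(f_x-f_{x^-})^2,\qquad f_{v^-}:=0.$$
Since $L$ is block triangular, it has one zero eigenvalue and all others in $(0,4]$. Every such design is therefore stable.

A module is *$P$-tame* if it has at most $P$ vertices and all its masses and nonzero $a_x$ lie in $[1/P,1]$.

Let $X_x$ be row $x$ of $R$. *Relative to* a vertex $v$, let $n_x$ be row $x$ of $(z+L_{\mathcal T_v})^{-1}$, where $L_{\mathcal T_v}$ is the principal submatrix. For $x\in\mathcal T_v$,
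$$X_x=F_xX_{v^-}+n_x,\qquad F_x=a_vn_x(v)=1-z\,n_x\mathbf 1. \tag{3}$$
If $y\in\mathcal T_c$ for a child $c$ of $x$, and primes denote quantities relative to $c$, then
$$F_y=F'_yF_x,\qquad n_y=F'_yn_x+n'_y. \tag{4}$$
When $b_c=0$, the two terms of $n_y$ have disjoint supports.

Eliminating vertices from the leaves upward gives
$$X_x=\frac{a_xX_{x^-}+\xi_x}{a_x+Y_x},\quad Y_x=z+\sum_c\frac{b_cY_c}{a_c+Y_c},\quad \xi_x=e_x+\sum_c\frac{b_c\xi_c}{a_c+Y_c}. \tag{5}$$
Here $c$ runs over the children of $x$, and $e_x$ is a unit row vector. We use (5) only for $0<\omega\le1$, where ${\rm Im}\,Y_x\ge{\rm Im}\,z>0$.

**Lemma IV.1.** *Let $v$ and $x\in\mathcal T_v$ lie in one $P$-tame module, and work relative to $v$.*

*(a) If $a_v>0$, then $|F_x|\le\|n_x\|_1\le CP^7$ for all $\omega\ge0$.*

*(b) If $v$ is the top and $\pi_x=1$, there is a probability measure $m$ on $[0,4]$, independent of $\omega$, with*
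$$n_x(x)=\int\frac{dm(\lambda)}{z+\lambda},\qquad\|n_x\|^2\le\int\frac{dm(\lambda)}{|z+\lambda|^2}\le C\min(1,\omega)^{-6}.$$

*Proof.* The row $n_x$ is supported in the module. Its entry at $y$ is $\sqrt{\pi_y/\pi_x}$ times the corresponding entry of the symmetrized resolvent. Part (b) follows from the spectral theorem and Lemma II.1(b).

For (a), the Cauchy–Schwarz inequality along paths gives $f_y^2\le P^3\mathcal E(f)$. All eigenvalues are thus at least $P^{-4}$, and $|z+\lambda|\ge cP^{-6}$. Undoing the symmetrization and passing to the $\ell^1$ norm each cost at most $\sqrt P$. ∎

Next let $t_1,\dots,t_I$ be proper descendants of $v$ within distance $\ell$, none an ancestor of another. Let $S$ be the set of their proper ancestors in $\mathcal T_v$, and let $I_x$ count the $t_j$ below $x$. The *averaging tree* with couplings $\epsilon_j\in(0,1]$ has
$$a_x=1,\quad b_x=I_x/I_{x^-}\quad(x\in S\setminus\{v\}),\qquad b_{t_j}=\epsilon_j/I_{t_j^-},$$
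and $b_c=0$ for all other children of vertices of $S$. Its masses are $\pi_x=\pi_vI_x/I$ and $\pi_{t_j}=\pi_v\epsilon_j/(Ia_{t_j})$. Put
$$\zeta_j=\frac{\epsilon_jY_{t_j}}{a_{t_j}+Y_{t_j}},\qquad\chi_j=\frac{\epsilon_j\xi_{t_j}}{a_{t_j}+Y_{t_j}}.$$

**Lemma IV.2.** *Suppose $\vartheta:=\ell|z|+\max_j|\zeta_j|\le1/(8\ell)$. Then $|Y_x|\le2\vartheta$ on $S$. Moreover, if $I_x=I$, then*
$$Y_x=\frac1I\sum_j\zeta_j+O\Big(\frac{\ell\vartheta}I\sum_j|\zeta_j|+\ell|z|\Big),\qquad\|\xi_x\|^2\le4\ell+\frac4I\max_j\|\chi_j\|^2.$$

*Proof.* Unrolling (5) gives
$$Y_x=\sum_{y\in S\cap\mathcal T_x}\frac{I_y}{I_x}\Pi_y\,z+\frac1{I_x}\sum_{t_j\in\mathcal T_x}\Pi_{t_j^-}\zeta_j,$$
where $\Pi_y$ is the product of $(1+Y_u)^{-1}$ over the path $(x,y]$. The same formula holds for $\xi_x$, with $e_y$ and $\chi_j$ in place of $z$ and $\zeta_j$. These vectors have disjoint supports.

By induction from below, $|\Pi_y-1|\le(1-2\vartheta)^{-\ell}-1\le3\ell\vartheta<1$. Also $\sum_yI_y/I_x\le\ell$, since each level contributes at most 1. All the claims follow. ∎

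### B. Dampers and Filters

Fix an integer *strength* $k\ge100$, and let the integer $\ell$ be large in terms of $k$. Put
$$\alpha=\ell^{-k},\qquad\sigma=\alpha^4,\qquad\eta=\sigma^2,\qquad J=\eta^{-7},\qquad M=\ell^2J^3.$$
In particular, $\log(1/\eta)\le\ell$. For $0<\omega\le1$, let $q=\sqrt z$ with ${\rm Re}\,q>0$, and define
$$Z_\theta=\frac q{q+\theta},\qquad Z=Z_\sigma,\qquad y_\nu=\frac z{z+\nu^2}.$$
Then
$${\rm Re}\,Z\ge0,\qquad c\min(1,\omega/\sigma)\le|Z|\le1,\qquad|q+\sigma|\ge\max(|q|,\sigma). \tag{6}$$

**Lemma IV.3.** *Let $\nu_j=\eta^{(j-1)/J}$ and $\theta\in\{\sigma,1\}$. There are weights $w_j=w_j(\theta)$, $1\le j\le J$, with $\sum w_j\le1$ and $c\theta\eta/J\le w_j\le\ell\nu_j/(J\theta)$, such that for $\omega\le1/2$,*
$$\sum_jw_jy_{\nu_j}=Z_\theta+O(\omega^2+\ell\eta/\theta),\qquad\sum_jw_j|y_{\nu_j}|=O\big(\ell(\omega+\eta)/\theta\big).$$

*Proof.* Partial fractions give
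$$Z_\theta=\int_0^\infty y_\nu\,\frac{2\theta\,d\nu}{\pi(\nu^2+\theta^2)}.$$
The measure here is a probability measure with density at most $1/\theta$. Let $w_j$ be its mass on $(\nu_{j+1},\nu_j]$. The bounds on $w_j$ follow directly.

For $\nu\le1$, Lemma II.1(b) and the triangle inequality give
$$|y_\nu|\le\min\Big\{\frac C\nu,\ \frac C\omega,\ \frac{|q|}{\big||q|-\nu\big|}\Big\},\qquad|\partial_\nu y_\nu|\le C\nu^{-3}.$$
Hence $\int_0^1|y_\nu|\,d\nu=O(\omega\log(1/\omega))=O(\ell(\omega+\eta))$. Replacing $\nu$ by $\nu_j$ on each cell costs $O(\eta^{-3}\ell/J)=O(\ell\eta)$. This proves the second estimate.

For the first, the range $\nu>1$ contributes $O(\omega^2)$. The range $\nu<\eta$ contributes $O(\ell\eta/\theta)$: if $|q|\ge2\eta$ then $|y_\nu|\le2$ there, and otherwise the preceding integral bound applies. ∎

A *resonator* is a leaf of a module with $a_x=\nu_j^2$. It has $Y_x=z$ and $|a_x+Y_x|\ge c\eta^3$.

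**Lemma IV.4.** *Consider either of the following situations.*

*(a) A tree with top $v$ has height less than $\ell$, and its vertex $u$ has at least $M$ proper descendants. Call the path from $v$ to $u$ the stem, and put $\Theta=\ell^{31}$.*

*(b) A vertex $v=u$ has $J$ prescribed children. The stem is $\{v\}$, and $\Theta$ is a large absolute constant $C_0$.*

*Then there is a $J^3$-tame module consisting of the stem and descendants of $u$, which in (b) are the prescribed children. Each stem vertex $x$ has mass 1 and satisfies*
$$
\begin{aligned}
&|F_x|\le1+\ell^{-2},&&\|n_x\|\le\Theta/\alpha&&(\omega\le\sigma),\\
&|F_x|\le\alpha\Theta,&&\|n_x\|\le\Theta&&(\omega\ge\sigma).
\end{aligned} \tag{7}
$$
*The last bound remains true if $a_v$ is replaced by 0.*

*Proof.* We will take $a_v\le\alpha$, so that $|F_x|\le\alpha\|n_x\|$ by (3).

A *star of weight $\gamma\le1$* at $x$ consists of $J$ resonator children with $b=\gamma w_j(\sigma)$. Their masses are at most $\pi_x$. By Lemma IV.3, for $\omega\le1/2$,
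$$Y_x=\gamma Z+O(\omega^2+\gamma\ell\sigma),\qquad\|\xi_x\|^2\le1+C\eta^{-6}\max_jw_j\le2. \tag{8}$$

For (b), use a star of weight 1 and set $a_v=\alpha$. By (6) and (8),
$$|a_v+Y_v|\ge\big(1-O(\omega+\ell^{-3})\big)\max(\alpha,|Z|).$$
This proves (7) for $\omega$ below a small absolute constant. For larger $\omega$, use Lemma IV.1(b).

For (a), Lemma IV.1(b) will cover $\omega\ge\ell^{-10}$, so assume $\omega\le\ell^{-10}$. Put $\gamma=\ell^{-4}$. We construct a module in which, for all stem vertices $x$,
$$Y_v=\gamma\big(Z+O(\ell^{-3}|Z|+\ell\sigma)\big),\qquad|Y_x|=O(\gamma),\qquad\|\xi_x\|^2=O(\ell). \tag{9}$$
By (6), an error $O(\ell\omega^2)$ is absorbed in the first estimate.

*Case 1: some $t\in\mathcal T_u$ has at least $J$ children.* Put a star of weight $\gamma$ at $t$. If $t\ne v$, set $a_t=1$ and join $v$ to $t$ by the averaging tree with $I=1$ and $\epsilon_1=1$. Then (8) and Lemma IV.2 give (9).

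*Case 2: there is no such vertex.* The tree $\mathcal T_u$ has at least $\ell J^3$ leaves. Call a vertex of it heavy if it has at least $J$ leaves below it. There are at least $J$ minimal heavy vertices. Otherwise there would be fewer than $\ell J$ heavy vertices, fewer than $\ell J^2$ non-heavy children of them, and fewer than $\ell J^3$ leaves.

Choose $J$ minimal heavy vertices. Below each such $t$, make $J$ leaves resonators, and join them to $t$ by an averaging tree with $\epsilon_j=\ell^{-6}Jw_j(1)$. Since $\epsilon_j\le\ell^{-5}\nu_j$, we have $\vartheta=O(\ell^{-5})$. As $Z_1=q+O(\omega^2)$, Lemmas IV.2 and IV.3 give
$$Y_t=\ell^{-6}(q+E),\qquad E=O(\ell^{-3}\omega+\ell\eta),\qquad\|\xi_t\|^2=O(\ell).$$
Set $a_t=\ell^{-6}\sigma$. Because $|E|\le|q+\sigma|/2$,
$$\frac{Y_t}{a_t+Y_t}=\frac{q+E}{q+\sigma+E}=Z+O(\ell^{-3}|Z|+\ell\sigma),\qquad\Big\|\frac{\xi_t}{a_t+Y_t}\Big\|^2=O(\ell^{13}\sigma^{-2})\le J.$$
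Now join $v$ to these $J$ vertices by an averaging tree with all couplings $\gamma$. Lemma IV.2 gives (9).

In both cases set $a_v=\gamma\alpha$. Then (6) and (9) give $|a_v+Y_v|\ge(1-O(\ell^{-3}))\gamma\max(\alpha,|Z|)$. Applying (5) down the stem yields
$$|F_x|\le1+O(\ell^{-3}),\qquad\|n_x\|=O\big(\ell^{9/2}/\max(\alpha,|Z|)\big),$$
which proves (7).

For $\omega\ge\sigma$ we have $|Z|\ge c$, so the bounds on $n_x$ in that range also hold with $a_v=0$.

Finally, each module has at most $\ell J^2$ vertices, and every $a_x$ is at least $1/J$. In Case 2, $\pi_t=\ell^2/(J\sigma)\in[1/J,1]$. The mass formulas and the bounds on $w_j$ place all masses in $[J^{-3},1]$. ∎

### C. Assembly of the Filters

Below, the exponents $k_1,k_2,\dots$ and $p$ are absolute integer constants. A large constant $\ell_0$ is fixed after all of them. Put
$$\bar h_x=h_x+\ell_0,\qquad W(v)=\sum_{x\in\mathcal T_v}\bar h_x^{\,p},\qquad\kappa_\ell=\prod_{1\le j<\ell}(1+8j^{-2}).$$
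The sequence $\kappa_\ell$ is bounded. The *cost at scale $\ell$* of a design on $\mathcal T_v$ is the largest of the three quantities
$$\sup_\omega\sum_x|F_x|^2,\qquad\ell^{126}\int\sum_x|F_x|^2d\mu,\qquad\int\sum_x\|n_x\|^2d\mu. \tag{10}$$

**Lemma IV.5.** *For every tree $\mathcal T_v$ and integer $\ell\ge\bar h_v$, there is a design with $a_v>0$ whose cost at scale $\ell$ is at most*
$$\kappa_\ell\big(W(v)-\bar h_v^{\,p}+\ell^p\big).$$
*It also satisfies $|F_x-1|\le\ell^{k_4}|z|$ whenever $|z|\le\ell^{-k_4}$.*

*Proof.* We use induction on the tree. Call $x$ *quiet at level $\Theta$* if
$$\sup_\omega|F_x|\le1+3\ell^{-2},\qquad\int|F_x|^2d\mu\le\ell^{-126},\qquad\int\big(\|n_x\|^2-\Theta^2\big)_+d\mu\le\ell^{-2}.$$
Suppose a child $c$ of such a vertex has $b_c=0$, and $\mathcal T_c$ is designed inductively at a scale $\ell_c<\ell$ with $\Theta^2\le\ell_c^{124}$. By (4), $\mathcal T_c$ contributes at most $1+7\ell_c^{-2}$ times its own cost to each quantity in (10). This is at most
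$$(\kappa_\ell-\ell^{-2})\big(W(c)-\bar h_c^{\,p}+\ell_c^p\big). \tag{11}$$

*The core.* Call a vertex a hub if it has at least $\Delta=\ell^{k_3}$ children, with $k_3$ chosen below. Let $\mathcal T'$ consist of the vertices whose path from $v$, endpoints included, contains no hub. Take $M$ for strength 100.

If $|\mathcal T'|\le M$, the core is $\mathcal T'$ and there is no stem. Otherwise let $u$ be a lowest vertex with at least $M$ proper descendants in $\mathcal T'$. The core is then the path from $v$ to $u$ together with those descendants, and we install the filter of Lemma IV.4(a) in it. By (7), its stem is quiet at level $\ell^{31}$.

Each remaining component of the core has at most $M$ vertices. Make it a module whose internal gains and top gain $a$ all equal $1/M$. Such a module is $M$-tame.

The core has at most $\ell+\Delta M$ vertices, and the path from $v$ to any of them meets at most two modules. By Lemma IV.1(a) and (4),
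$$|F_x|\le\|n_x\|_1\le\ell^{k_1}\quad\text{on the core}, \tag{12}$$
where $k_1$ does not depend on $k_3$.

*The hubs.* Let $x$ be a hub that equals $v$ or has its parent in the core. Install the filter of Lemma IV.4(b) at $x$ with strength $k_1+100$, and denote its parameters by $\sigma'$ and $J'$. As resonators, use the $J'$ children with smallest $W$.

For $\omega\le\sigma'$, (3) and (12) give $|F_{x^-}-1|\le\ell^{-2}$. (If $x=v$, read $F_{x^-}=1$ and $n_{x^-}=0$.) Hence $|F_x|\le1+3\ell^{-2}$ and $\|n_x\|=O(\ell^{k_1+100})$. For $\omega\ge\sigma'$, (4), (7) and (12) give $|F_x|\le C_0\ell^{-100}$ and $\|n_x\|\le C_0+1$. So $x$ is quiet at level $C_0+1$.

Its resonators $t$ satisfy $|F_t|,\|n_t\|\le\ell^{k_2}$ by Lemma IV.1(a) and (4). Again $k_2$ does not depend on $k_3$.

*The remaining subtrees.* All other vertices lie in subtrees $\mathcal T_c$ of three kinds. Set $b_c=0$ and design them inductively.

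1. If $c^-$ is a stem vertex, take $\ell_c=\max(\bar h_c,\lceil\sqrt\ell\rceil)$. There are at most $\ell\Delta$ such subtrees, and (11) applies.
2. If $c^-$ is one of the treated hubs, take $\ell_c=\bar h_c$. Again (11) applies.
3. If $c^-$ is a resonator of one of those hubs, take $\ell_c=\bar h_c$.

By (4), a treated hub $x$, its resonators $t$ and the subtrees below those resonators together contribute at most
$$C\ell^{2k_2+126}\Big(1+\sum_tW(t)\Big)\le C\ell^{2k_2+126}\,\frac{J'+1}\Delta\,W(x).$$
Choose $k_3$ to make this at most $\ell^{-2}W(x)$. The subtrees of the treated hubs are disjoint, so each quantity in (10) is at most
$$(\kappa_\ell-\ell^{-2})\Big[W(v)-\bar h_v^{\,p}+\ell\Delta(2\sqrt\ell)^p+(\ell+\Delta M)\ell^{2k_1+126}\Big]+\ell^{-2}W(v).$$
Choose $p$ so that the last two terms in the bracket sum to at most $\ell^p$ for large $\ell$. Since $\ell\ge\bar h_v$, the cost bound follows.

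Scales decrease along the recursion, so every module is $\ell^{O(1)}$-tame. At $z=0$ all $F_x$ equal 1, and a path from $v$ meets at most $\ell$ modules. Lemma IV.1(a) and (4) thus give $\|L_{\mathcal T_v}^{-1}\|_\infty\le\ell^{k_4}/2$ for some $k_4$. The Neumann series and (3) give the last claim. ∎

The network has no external reference, so we must also control the drift of its root.

**Lemma IV.6.** *There is an absolute constant $p'$ such that every rooted tree carries admissible gains with $NH_{\rm SO}\le C\sum_x(1+h_x)^{p'}$.*

*Proof.* Let $o$ be the root, and put $\ell=2h_o+\ell_0$ and $W=W(o)$. It suffices to prove $NH_{\rm SO}\le CW+\ell^{O(1)}$. Moving the root changes heights only along one path. It therefore changes $W$ by at most $\ell^{p+1}$ and keeps every $\bar h_x\le\ell$.

Take $\sigma,J,M$ for strength $k_4+100$, and put $\Delta=\ell^{k_6}$, with $k_6$ chosen below. If $N\le M$, symmetric gains $1/M$ have spectral gap at least $M^{-3}$, and Lemma II.1(c) suffices. Otherwise there are two cases.

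(i) If some vertex $u$ has at least $\Delta$ neighbors, move the root to $u$. Install filter (b) on the $J$ children with smallest $W$.

(ii) Otherwise let $u$ be a lowest vertex with at least $M$ proper descendants. Install filter (a) in $\mathcal T_u$ with stem $\{u\}$, and move the root to $u$.

Set $a_u=0$. Design each subtree $\mathcal T_c$ hanging from this module by Lemma IV.5, with $b_c=0$, at scale $\bar h_c$ in case (i) and at scale $\ell$ in case (ii).

We have $\|X_u\|\le\Theta$ for $\omega\ge\sigma$. Let $m$ be the measure of Lemma IV.1(b) at $u$. Taking the imaginary part of $X_u(u)$ at $\omega=\sigma$ gives $m([0,2\sigma^2])\le C\Theta\sigma$. The integral $\int_0^\sigma|z|^2|z+\lambda|^{-2}d\mu$ is always $O(1)$ by Lemma II.1(c), and it is at most $\sigma$ if $\lambda\ge2\sigma^2$. Therefore
$$\int_0^\sigma\|zX_u\|^2d\mu\le C\Theta\sigma\le\ell^{-2k_4}. \tag{13}$$

The mean minimizes squared deviations, so
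$$\|QR\|_F^2\le\sum_x\|X_x-\mathbf 1_{\omega\le\sigma}X_u\|^2.$$
The root contributes at most $\Theta^2$ to the integral. Working relative to a child $c$ of $u$, the branch $\mathcal T_c$ contributes at most
$$2\sum_{x\in\mathcal T_c}\Big[\int\|n_x\|^2d\mu+\Theta^2\int|F_x|^2d\mu+\int_0^\sigma|F_x-1|^2\|X_u\|^2d\mu\Big].$$

Suppose the branch misses the root module. By Lemma IV.5 and (13), its contribution is $O(W(c))$ in case (i) and $O(W(c)+\ell^p)$ in case (ii).

Suppose it meets the root module. On that module, Lemma IV.1(a) and (3) bound $|F_x|$, $\|n_x\|$ and $|F_x-1|/|z|$ by a fixed power of $\ell$. Apply (4), including its consequence $F_y-1=(F'_y-1)F_x+(F_x-1)$. The contribution is then at most $\ell^{k_5}W(c)$, where $k_5$ does not depend on $k_6$.

In case (i), the branches meeting the module have total weight at most $(J/\Delta)W(u)$, and we choose $k_6$ so that $\ell^{k_5}J\le\Delta$. In case (ii), there are fewer than $\Delta$ branches, and those meeting the module have at most $M$ vertices each. Either way the total is $CW+\ell^{O(1)}$. ∎

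### D. The Upper Bound for General Graphs

**Theorem IV.7.** *There are absolute constants $C,d_0$ such that every connected graph carries admissible gains, supported on a spanning tree, with*
$$H_{\rm SO}\le C\,\Phi_{d_0}(G)$$
*simultaneously for all delays $\tau\in[0,1/10]$.*

*Proof.* The gains above do not depend on $\tau$, so it remains to choose the tree. Let $o$ be a center of a smallest-radius ball containing more than $N/2$ vertices. If $|B(x,r)|>N/2$, then $x$ is within distance $2r$ of $o$.

For $j\ge1$ and $r=2^{j-1}$, sample each vertex with probability $\sqrt{\beta(r)}$. Add each $x$ with $|B(x,r)|\le N/2$ whose ball was missed. Since $(1-t)^n\le1/(tn)$, some outcome $D_j$ satisfies
$$|D_j|\le2N\sqrt{\beta(2^{j-1})}.$$
Every vertex is within distance $2^j$ of $D_j\cup\{o\}$. Put $D_0=V$.

Start from the tree $\{o\}$ at an index so large that $D_j$ is empty, and let $j$ decrease to 0. At step $j$, take a breadth-first forest directed towards the current tree, and add its paths from $D_j$. These paths have length at most $2^{j+1}$. So step $j$ adds at most $2^{j+1}|D_j|$ vertices, each of final height less than $2^{j+2}$. The height of $o$ exceeds that of one of its children by 1. Hence
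$$\frac1N\sum_x(1+h_x)^{p'}\le C+C\sum_{j\ge1}2^{j(p'+1)}\sqrt{\beta(2^{j-1})}\le C+C\sum_{j\ge1}\Big(2^{-j}+2^{j(2p'+3)}\beta(2^{j-1})\Big).$$
The right side is $O(\Phi_{2p'+3}(G))$. Lemma IV.6 completes the proof, with $d_0=2p'+3$. ∎

## V. Network Coherence in Pseudofractal Webs and Sierpiński Gaskets

The PSFW $G_n$ is obtained from a triangle by $n$ rounds of adding, for every edge, a new vertex adjacent to both its ends. It consists of three copies of $G_{n-1}$, each meeting the others in two vertices. The gasket $S_n$ has the same number $N=(3^{n+1}+3)/2$ of vertices and side length $2^n$ [1].

**Theorem V.1.** *For admissible gains and $0\le\tau\le1/10$, the following hold.*

*(a) Every connected graph of diameter $D$ has $H^*\le CD^{d_0}$. If a family satisfies $|B(x,r)|\ge\min(N,cr^d)$ for all $x,r$, with fixed $c>0$ and $d>d_0$, then $H^*\asymp1$.*

*(b) PSFWs and complete binary trees have $H^*\asymp1$. On both families, all symmetric admissible gains give $H_{\rm SO}\ge cN$.*

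*(c) Sierpiński gaskets have $H^*\ge cN^{\log_316-1}$.*

*(d) On $d$-dimensional tori, $H^*$ has order $N^{4/d-1}$ for $d\le3$, $\log N$ for $d=4$, and 1 for $d\ge5$.*

*Proof.* (a) We have $\beta(r)=0$ for $r\ge D$. The growth hypothesis gives $\beta(r)\le1/(cr^d)$. Apply (1).

(b) For $j\le n$, each vertex of $G_n$ lies in a copy of $G_j$, which has more than $3^j$ vertices and diameter at most $2j+1$. So balls grow exponentially, as they do in complete binary trees, and (a) applies.

In both families, one or two vertices separate the graph into two parts of size comparable to $N$. The symmetric gain leaving one part is at most 4. Its indicator shows that the spectral gap is $O(1/N)$, and Lemma II.1(c) gives $H_{\rm SO}\ge cN$.

(c) A ball of radius $r<2^{n-2}$ meets at most four of the nine copies of $S_{n-2}$. For large $n$, this gives $\beta(r)\ge2/N$, and so $\Phi_4\ge c\,16^n/N$.

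(d) The listed orders are those of $\Phi_4$. Uniform gains attain them at $\tau=0$ [2], and hence for all permitted delays by Lemma II.1(c). ∎

## VI. Result Analysis

The table compares the three choices of coupling.

| Couplings | PSFW | Sierpiński gasket |
|---|---|---|
| Unit gains, no delay [1] | $\asymp N^{0.26\ldots}$ | $\asymp N^{1.92\ldots}$ |
| Best symmetric admissible gains | $\ge cN$ | $\ge cN^{1.52\ldots}$ |
| Best directed admissible gains | $\asymp1$ | $\ge cN^{1.52\ldots}$ |

The contrast found in [1] survives optimization of directed gains, but its cause changes. Complete binary trees have neither hubs nor cycles, yet they also reach bounded coherence. Sufficiently fast ball growth is enough, and by Theorem III.3 a bounded $\Phi_4$ is necessary.

The gap between the exponents in (1) cannot be closed.

**Theorem VI.1.** *Fix $4\le d<9$. Attach $\lceil r^d\rceil$ leaves to each end of a path of length $2r$. As $r\to\infty$, these graphs have $\Phi_d=O(1)$ and*
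$$H^*\ge c\,r^{(9-d)/4}/\log^3r.$$
*Consequently, Theorem IV.7 requires $d_0\ge9$.*

*Proof.* A ball of radius at least 2 about a leaf has at least $r^d$ vertices. Each path vertex contributes $O(r^{d-1}/N)$ to $\Phi_d$. Thus $\Phi_d=O(1)$.

Consider admissible gains. We may assume $H_{\rm SO}\le r^3$. For $\omega\ge9$ we have $\|R\|_\infty\le2/|z|$, so Parseval's identity gives $\int\|Q\rho\|_F^2\,dt\le CNr^3$.

Let $f^0$ indicate the vertices strictly to the right of the midpoint. It is constant on $B(x,r)$ for every leaf $x$. For a large constant $A$, put
$$s=\frac{A\log r}r,\qquad\zeta=z(s)\asymp s^2,\qquad f=\zeta(\zeta+L)^{-1}f^0.$$
Since the gains are nonnegative, $0\le f\le1$.

Split $Qf=\zeta\int_0^\infty e^{-st}Q\rho(t)f^0\,dt$ at $t=r/20$. By the Cauchy–Schwarz inequality, the later part has norm $O(r^{-10})$. By Lemma III.1, at every leaf $x$,
$$\zeta\int_0^{r/20}e^{-st}(\rho(t)f^0)_x\,dt=f^0_x+O(r^{-10}).$$
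Hence $f-f^0$ is constant on the leaves up to $O(r^{-10})$. Because $0\le f\le1$ and $f^0$ takes both values on leaves, that constant is also $O(r^{-10})$. It follows that
$$\|Lf\|=\zeta\|f^0-f\|\le\delta:=Cr^{-3/2}\log^2r.$$

Let $e$ be the uniform distribution on the right leaves minus that on the left leaves. Then $e^TQ=e^T$ and $\|e\|=O(N^{-1/2})$, so
$$\tfrac12\le e^Tf=e^TQR\,(z+L)f\le CN^{-1/2}\|QR\|_F\,(\omega^2\sqrt N+\delta).$$
Integrating over $\omega\le\delta^{1/2}N^{-1/4}$ in (2) gives $H_{\rm SO}\ge c\,\delta^{-3/2}N^{-1/4}$, as claimed. ∎

## VII. Conclusion

We bounded the best second-order coherence available on any connected graph with static, nonnegative, directed gains, a fixed budget per agent and a small common delay. Sufficiently fast ball growth permits bounded coherence, even on trees. When $\Phi_4$ diverges, no admissible gains achieve it.

The construction has limitations. It uses knowledge of the whole graph, and its constants are far too large for direct use. It bounds the average variance, while individual resonators may fluctuate strongly. The least valid exponent $d_0\ge9$ remains undetermined.
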